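# Tsallis Markov Decision Processes on General Spaces: The Optimality Equation, Condensation, and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee et al. (2019) proved that the optimal policy of a finite Markov decision process (MDP) with Tsallis entropy maximization is a $q$-exponential of its action value, for every entropic index $q>0$. In this paper, we remove the finiteness assumption and give necessary and sufficient optimality conditions on arbitrary Borel state and action spaces. The $q$-exponential formula holds for all bounded rewards if and only if $q\ge1$ or the reference measure on actions has finite support. Otherwise it can lose mass. In continuous models with compact action spaces, the lost mass condenses on the greedy actions. For Lipschitz MDPs, we compute the exact entropy coefficient below which condensation can occur. We also show that condensation is typical: for $q<1$ and a small coefficient, a small random change of the reward produces it with high probability in every MDP with a nonatomic reference measure. Finally, we prove a performance error bound for Lipschitz MDPs that contains the finite bound as a special case. It is tight up to a factor that tends to one with the discount factor, uniformly in the index and the coefficient.

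## 1 Introduction

Many applications of reinforcement learning (RL) involve continuous actions, such as the torques of a robot. Algorithms for these problems often add the Shannon-Gibbs (SG) entropy of the policy to the reward in order to keep exploring [2]. They rely on an optimality equation that identifies the best policy as a softmax of its action value.

Other entropies lead to other policies. The sparse Tsallis entropy was studied in [3, 4], and Lee et al. [1] treated the whole Tsallis family. Their main result, the Tsallis-Bellman optimality (TBO) equation [1, Theorem 2], states that the optimal policy is a normalized $q$-exponential for every $q>0$. They deduce convergence of dynamic programming and a performance error bound in terms of the number of actions. Related results for finite MDPs include the theory of convex regularizers in [5] and the instance-dependent error rates in [6].

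The proofs in [1] concern finite spaces, while the main experiments concern continuous control. An appendix of [1] suggests, without proof, that similar results follow for continuous spaces. For $q=1$, this is a theorem on Polish spaces [7]. For $q\ne1$, there are results for linear-quadratic control [9] and for continuous-time models [10]. Martins et al. [8] study the one-step problem on a measure space, for those rewards that admit a maximizing density. To our knowledge, it has not been determined when the TBO equation holds in a general MDP.

In this paper, we settle this question for bounded rewards and a finite reference measure. Theorem 1 gives the optimality conditions for every $q>0$ on Borel spaces, including an extra term that is absent in finite MDPs. Theorem 2 gives the exact range of parameters in which this term vanishes for all Lipschitz MDPs. Theorem 3 shows that, for $q<1$ and a small entropy coefficient, the term typically carries almost all of the probability. Theorem 5 extends the error bound of [1] to continuous actions and gives a matching lower bound.

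Several ideas come from earlier work. Singular parts of entropy maximizers are classical in static moment problems [11, 12], and the term *condensation* is borrowed from the ideal Bose gas. Our dual formula for the $q$-maximum is an optimized certainty equivalent [17]. The clipped linear system in our extremal examples, and its Hölder exponent, appear in Maran et al. [13]. Generic linear perturbations are known to give quadratic growth in static optimization [14]; in an MDP we must also control their feedback through the value function. Error rates of the shapes found in Corollary 2 occur for SG-regularized diffusion control [15] and for regularized optimal transport [16].

## 2 Background

This section fixes the model and extends the Tsallis entropy from probability vectors to measures.

### 2.1 Markov Decision Processes

The state space $\mathcal S$ and the action space $\mathcal A$ are standard Borel spaces. The transition kernel $P$ is Borel, the reward $r(s,a)$ is bounded and Borel, and $\gamma\in(0,1)$. For a bounded Borel function $V$, we write
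$$Q_V(s,a)=r(s,a)+\gamma\int V(s')\,P(ds'|s,a).$$

We fix a reference probability measure $m$ on $\mathcal A$. A *policy* is a Borel kernel with Lebesgue decomposition
$$\pi(da|s)=p(a|s)\,m(da)+\pi^\perp(da|s),$$
where $p$ is jointly Borel. It is *regular* if $\pi^\perp=0$. Given an initial distribution $\nu_0$, let $J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t)$ and $J^\star=\sup_\pi J(\pi)$.

Our main example is the *cube* $\mathcal A=[0,1]^d$, with Lebesgue measure and the sup-norm distance.

### 2.2 $q$-Exponential, $q$-Logarithm, and Tsallis Entropy

We use the conventions of [1]:
$$\exp_q(x)=[1+(q-1)x]_+^{1/(q-1)},\qquad \ln_q(x)=\frac{x^{q-1}-1}{q-1},$$
with the usual $\exp$ and $\log$ at $q=1$. For $q<1$ and $x\ge1/(1-q)$, we have $\exp_q(x)=\infty$.

The Tsallis entropy of a probability measure $\mu=pm$ is $S_q(\mu)=-\int p\ln_q(p)\,dm$. When $q<1$, this equals
$$S_q(\mu)=\frac{\int p^q\,dm-1}{1-q},\tag{1}$$
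and we use (1) also when $\mu=pm+\mu^\perp$ has a singular part. When $q\ge1$ and $\mu^\perp\neq0$, we set $S_q(\mu)=-\infty$. Jensen's inequality gives $S_q(\mu)\le S_q(m)=0$.

Let $\alpha>0$ be the entropy coefficient. For $q<1$, we abbreviate
$$k=\frac1{1-q},\qquad \kappa=\frac{\alpha q}{1-q}.$$

If $m$ is uniform on $n$ actions, the entropy used in [1] equals $n^{1-q}S_q-\ln_q(1/n)$. Their problem with coefficient $\alpha'$ is therefore ours with $\alpha=\alpha' n^{1-q}$, up to an additive constant. The same rescaling covers any finite reference measure.

## 3 Bandit with Maximum Tsallis Entropy

The loss of mass already appears with a single state, so we begin there. For a bounded Borel reward $f$ on $\mathcal A$, let
$$\Phi_f(\mu)=\int f\,d\mu+\alpha S_q(\mu),\qquad q\text{-max}(f)=\sup_{\mu\ll m}\Phi_f(\mu),$$
where $\mu$ ranges over probability measures.

In [1], the $q$-potential is the solution of a normalization equation. This equation may have no solution, so we define
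$$\psi(f)=\inf\Big\{\xi:\int\exp_q\Big(\frac{f-\xi}{\alpha q}\Big)dm\le1\Big\},\qquad p_f=\exp_q\Big(\frac{f-\psi(f)}{\alpha q}\Big).$$
The *missing mass* is $c(f)=1-\int p_f\,dm$. Let $M(f)$ be the essential supremum of $f$ under $m$. For $q<1$, let
$$Z(f)=\int\Big(\frac{\kappa}{M(f)-f}\Big)^{k}dm\in(0,\infty].$$

**Proposition 1.** *Let $f$ be bounded and Borel.*

*(a) If $q\ge1$, then $c(f)=0$. If $q<1$, then $c(f)=[1-Z(f)]_+$ and $\psi(f)+\kappa\ge M(f)$, with equality when $c(f)>0$.*

*(b) We have*
$$q\text{-max}(f)=\psi(f)-\alpha+\alpha\int p_f^q\,dm.\tag{2}$$
*A maximizing density exists if and only if $c(f)=0$, and it then equals $p_f$ almost everywhere. For every $\varepsilon>0$, the density*
$$p_f+c(f)\frac{\mathbf 1_B}{m(B)},\qquad B=\{f>M(f)-\varepsilon\},\tag{3}$$
*attains the supremum within $\varepsilon$.*

*(c) Suppose that $\mathcal A$ is a compact metric space, $m$ has full support, and $f$ is continuous. Then $q\text{-max}(f)$ is the maximum of $\Phi_f$ over all probability measures. The maximizers are exactly the measures $p_fm+c(f)\nu$, where $\nu$ is a probability measure on $\arg\max f$.*

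All proofs are in the appendices. As an example, take $q=1/2$ and $f(a)=-\|a\|_\infty$ on the cube with $d=3$. Then $Z(f)=3\alpha^2$. For $\alpha<1/\sqrt3$, no density is optimal, and the optimal measure is
$$\alpha^2\|a\|_\infty^{-2}\,da+(1-3\alpha^2)\,\delta_0 .$$

### 3.1 $q$-Maximum

The following properties carry the analysis from bandits to MDPs.

**Lemma 1.** *(a) The $q$-maximum is monotone and convex, and it commutes with adding constants. In particular, it is $1$-Lipschitz in the sup norm.*

*(b) If $m(f\ge t)\ge m(g\ge t)$ for all $t$, then $q\text{-max}(f)\ge q\text{-max}(g)$.*

*(c) If $f(s,a)$ is bounded and jointly Borel, then $\psi$, $M$, $c$ and the $q$-maximum of $f(s,\cdot)$ are Borel in $s$, and the density (3) is jointly Borel.*

## 4 Maximum Tsallis Entropy in General MDPs

In this section, we give the optimality conditions and determine when they reduce to those of [1]. Define
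$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\alpha S_q(\pi(\cdot|s_t))\big)\,\Big|\,s_0=s\Big],\qquad V^\star=\sup_{\pi\text{ regular}}V^\pi .$$
A policy is *optimal* if $V^\pi=V^\star$. It is *optimal for $\nu_0$* if the two functions have the same $\nu_0$-integral. We write $Q^\star=Q_{V^\star}$, and we write $p^\star(\cdot|s)$, $c^\star(s)$ and $Z^\star(s)$ for the quantities of Section 3 with $f=Q^\star(s,\cdot)$.

### 4.1 Tsallis Bellman Optimality Equation

**Theorem 1.** *Let $q>0$ and $\alpha>0$.*

*(a) The function $V^\star$ is the unique bounded Borel solution of*
$$V(s)=q\text{-max}\big(Q_V(s,\cdot)\big).\tag{4}$$

*(b) A regular policy $\pi$ is optimal for $\nu_0$ if and only if, almost surely along its trajectory, $c^\star(s_t)=0$ and $\pi(\cdot|s_t)=p^\star(\cdot|s_t)m$ for all $t$. An optimal regular policy exists if and only if $c^\star\equiv0$, and it is then unique. This always holds for $q\ge1$. For $q<1$, it holds if and only if $Z^\star(s)\ge1$ for every $s$.*

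*(c) Suppose that $\mathcal A$ is a compact metric space, $m$ has full support, and each $Q^\star(s,\cdot)$ is continuous. Then $V^\pi\le V^\star$ for every policy, and an optimal policy exists. A policy is optimal if and only if, for every $s$,*
$$\pi(da|s)=\exp_q\Big(\frac{Q^\star(s,a)-\psi(Q^\star(s,\cdot))}{\alpha q}\Big)m(da)+c^\star(s)\,\nu_s(da),\tag{5}$$
*where $\nu_s$ is a probability measure on $\arg\max_aQ^\star(s,a)$.*

*Proof Sketch.* The right side of (4) is a contraction on bounded Borel functions. The difference between its fixed point and $V^\pi$ is a discounted sum of nonnegative bandit losses. Proposition 1 makes these losses uniformly small and identifies when they vanish. Appendix B gives the full proof. ∎

The continuity in (c) holds, for example, if $\mathcal S$ is finite and $r$ and $P$ are continuous in $a$. It also holds for the Lipschitz MDPs below. When $c^\star(s)>0$, we say that the policy *condenses* at $s$. The TBO equation of [1] is the case $c^\star\equiv0$, and its exact scope is as follows.

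**Corollary 1.** *Fix $(\mathcal A,m)$, $q$, $\alpha$ and $\gamma$. We have $c^\star\equiv0$ in every MDP with these data if and only if $q\ge1$ or $m$ is carried by a finite set.*

The last term of (5) also arises directly from the finite theory when the action grid is refined.

**Proposition 2.** *Let $q<1$, let $\mathcal S$ be finite and $\mathcal A$ compact metric, let $m$ have full support, and let $r$ and $P$ be continuous in $a$. Let $m_n$ be uniform measures on finite sets that converge weakly to $m$. Then the optimal values for $m_n$ converge to $V^\star$. At each state, every weak limit point of the optimal policies for $m_n$ has the form (5).*

### 4.2 Critical Entropy Coefficient

The criterion in Theorem 1 involves $Q^\star$. We now turn it into a condition on the parameters of the model.

Let $(\mathcal A,\rho)$ be a compact metric space of diameter at most one, and let $m$ have full support. Assume that there is a *corner* $o\in\mathcal A$, meaning that the closed balls satisfy $m(B(a,h))\ge m(B(o,h))$ for all $a$ and $h$. Write $|a|=\rho(a,o)$. The origin is a corner of the cube. Every point is a corner of a finite set with the uniform measure and the discrete metric.

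For $L\ge1$, let $u(x,h)=\min\{1,Lx+h\}$. Let $\mathrm{Lip}(L)$ be the class of MDPs whose state space is a complete separable metric space of diameter at most one, with metric also written $\rho$, such that
$$\max\Big\{|r(s,a)-r(s',a')|,\ \mathcal W_1\big(P(\cdot|s,a),P(\cdot|s',a')\big)\Big\}\le u\big(\rho(s,s'),\rho(a,a')\big).\tag{6}$$
Here $\mathcal W_1$ is the Wasserstein distance. Any Lipschitz MDP with bounded reward takes this form for some $L$, after rescaling and truncating the state metric and dividing $r$ and $\alpha$ by a constant. Define
$$\omega(h)=\sum_{t\ge0}\gamma^t\min\{1,L^th\},\qquad 
\beta=\begin{cases}1,&\gamma L\le1,\\ \log(1/\gamma)/\log L,&\gamma L>1.\end{cases}$$

**Theorem 2.** *Let $q<1$ and*
$$\alpha_c=\frac{1-q}{q}\Big(\int\omega(|a|)^{-k}\,m(da)\Big)^{-(1-q)}.$$
*The maximum of $c^\star(s)$ over all MDPs in $\mathrm{Lip}(L)$ and all states is $[1-(\alpha/\alpha_c)^k]_+$, read as zero if $\alpha_c=0$. Hence every MDP in $\mathrm{Lip}(L)$ has an optimal regular policy if and only if $\alpha\ge\alpha_c$.*

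*On the cube, $\alpha_c=0$ if and only if either $q>1-\beta/d$, or $q=1-\beta/d$ and $\gamma L\ne1$.*

The threshold depends on the dynamics as well as on the dimension. For $d=1$, a bandit with a Lipschitz reward never condenses, whereas an MDP can condense as soon as $\gamma L^{1-q}>1$. On any cube and for any $L>1$, every index $q<1$ has $\alpha_c>0$ once $\gamma$ is close enough to one.

### 4.3 Condensation under Random Rewards

Theorem 2 describes the worst case. The next result shows that condensation is typical, with no continuity assumption on the reward or the dynamics.

Let $\phi:\mathcal A\to[0,1]^N$ be a Borel map that sends $m$ to Lebesgue measure. Fix a state $\bar s$, and replace the reward at that state by
$$r(\bar s,a)+\theta_0+\sum_{i=1}^N\theta_i\phi_i(a),\qquad \theta\text{ uniform on }[-\sigma,\sigma]^{N+1}.\tag{7}$$

**Theorem 3.** *Let $q<1$, $N>2k$, $\sigma>0$ and $\delta\in(0,1)$. For every MDP and every $\alpha>0$, with probability at least $1-\delta$ the perturbed MDP satisfies*
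$$1-c^\star(\bar s)\ \le\ Z^\star(\bar s)\ \le\ \frac{N}{N-2k}\left(\frac{32(N+1)\kappa}{(1-\gamma)\sigma\delta}\right)^{k}.\tag{8}$$

*Proof Sketch.* The essential supremum of $Q^\star(\bar s,\cdot)$ is convex in $\theta$. For most $\theta$, it lies below a tangent parabola in each coordinate. This forces nearly optimal actions to have nearly equal gradients in $\theta$. The feedback through future states enters these gradients through a single scalar, which the coordinate $\theta_0$ lets us eliminate. The action gap then grows quadratically in $\phi(a)$. Appendix D gives the full proof. ∎

The right side of (8) is $O(\alpha^{1/(1-q)})$ and does not depend on $\mathcal S$, $r$ or $P$. Every nonatomic standard Borel probability space is isomorphic to the unit interval [19, Theorem 17.41]. So if $m$ is nonatomic, a map $\phi$ exists for every $N$, and the theorem applies to every $q<1$.

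On the cube, the choice $\phi(a)=a$ shows that affine perturbations suffice when $q<1-2/d$. This range cannot be enlarged. For the bandit $r(a)=-\sum_i(a_i-\frac12)^2$ and $\sigma<1$, the perturbed gap is the squared Euclidean distance to an interior point. Thus $Z^\star=\infty$ whenever $q\ge1-2/d$.

## 5 Dynamic Programming for General Tsallis MDPs

In this section, we extend the algorithms and the error bound of [1]. Let $\mathcal TV$ denote the right side of (4).

### 5.1 Tsallis Policy and Value Iteration

For $q<1$, the policy improvement step of [1] may have no solution among densities. We use (3) in its place. Starting from $\pi_0=m$, let $\pi_{n+1}(\cdot|s)$ have the density (3) with $f=Q_{V^{\pi_n}}(s,\cdot)$ and $\varepsilon=\varepsilon_n$.

**Theorem 4.** *For every $q>0$ and every bounded Borel $V$, we have $\|\mathcal T^nV-V^\star\|_\infty\le\gamma^n\|V-V^\star\|_\infty$. Moreover,*
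$$\|V^\star-V^{\pi_{n+1}}\|_\infty\le\gamma\|V^\star-V^{\pi_n}\|_\infty+\frac{\varepsilon_n}{1-\gamma}.$$
*The last term can be dropped when $q\ge1$.*

Policy iteration therefore converges whenever $\varepsilon_n\to0$. Given Theorem 1, the proof is the usual monotonicity argument, as in [5].

### 5.2 Performance Error Bounds

We return to the class $\mathrm{Lip}(L)$. Let $\mathcal E$ be the supremum of $J^\star-J(\pi^\star)$ over all its members, all initial distributions, and all Tsallis-optimal policies $\pi^\star$.

This quantity is governed by a single MDP with state space $[0,1]$. From the state $x$, the action $a$ leads to $u(x,|a|)$ and earns the reward $-u(x,|a|)$. We call this the *scalar MDP* and write $-W$ for its optimal Tsallis value.

**Theorem 5.** *Let $q>0$, $\alpha>0$ and $b=\int|a|\,m(da)$. Then*
$$\sup_{\ell\in\mathbb N}\gamma^\ell\big(1-(1-b)^\ell\big)\,W(0)\ \le\ \mathcal E\ \le\ W(0).\tag{9}$$

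If $\mathcal A$ has more than one point, then $b>0$. The factor on the left then tends to one as $\gamma\to1$, uniformly in $q$, $\alpha$ and $L$. On the cube, $b=d/(d+1)$. For $\gamma=0.99$ and $d\ge6$, the choice $\ell=3$ makes the factor larger than $0.96$.

Theorem 5 contains [1, Theorem 7]. After rescaling its rewards, a finite MDP with $n$ actions lies in $\mathrm{Lip}(1)$ for the discrete metrics. Always playing $o$ in the scalar MDP gives
$$W(0)\le\frac{\alpha\ln_q(n)}{1-\gamma}=\frac{-\alpha'\ln_q(1/n)}{1-\gamma},$$
which is the bound of [1]. For continuous actions, we obtain the following rates.

**Corollary 2.** *On the cube, let $F(\alpha)=\inf_{0<h\le1}\{\omega(h)+\alpha\ln_q(h^{-d})\}$. There is a constant $C_{q,d}>0$ such that*
$$C_{q,d}\,F(\alpha)\le W(0)\le F(\alpha)/(1-\gamma).$$
*In particular, as $\alpha\to0$ with the other parameters fixed,*
$$\mathcal E\asymp\begin{cases}\alpha,&q<1,\\ \alpha\log(1/\alpha),&q=1,\\ \alpha^{\beta/(\beta+d(q-1))},&q>1\text{ and }\gamma L\ne1.\end{cases}$$

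Condensation makes the typical error smaller than this worst case.

**Corollary 3.** *Let $\mathcal A$ be the cube and $q<1-2/d$. Let $\mathcal S$ be finite, and let $r$ and $P$ be continuous in $a$. Apply (7) with $\phi(a)=a$ independently at every state. Let $z$ be the right side of (8) with $N=d$ and with $\delta/|\mathcal S|$ in place of $\delta$. With probability at least $1-\delta$, every Tsallis-optimal policy of the perturbed MDP satisfies*
$$J^\star-J(\pi^\star)\le\frac{\alpha z^q}{(1-q)(1-\gamma)}=O\big(\alpha^{1/(1-q)}\big).$$

## 6 Conclusion

We have extended the TBO equation to Borel spaces for every positive entropic index. For $q\ge1$, it keeps its finite form. For $q<1$, the $q$-exponential can lose mass. We have computed the largest possible loss in Lipschitz MDPs and shown that a loss is typical for small entropy coefficients. We have also determined the worst-case performance error up to a factor that tends to one with the discount factor. These results concern unrestricted policies, bounded rewards and a finite reference measure. Unbounded models and parametric policy classes are left open.

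## Appendix A. Bandit with Maximum Tsallis Entropy

**Proof of Proposition 1.** Write $\psi$, $c$, $M$, $Z$ for the quantities attached to $f$. Let $e(y)=\exp_q(y/(\alpha q))$ and $I(\xi)=\int e(f-\xi)\,dm$. The function $I$ is nonincreasing.

(a) For $q\ge1$, the function $I$ is finite and continuous, with limits $\infty$ and $0$ at $-\infty$ and $+\infty$. Hence $I(\psi)=1$.

For $q<1$, put $\lambda=\xi+\kappa$, so that $e(f-\xi)=(\kappa/[\lambda-f]_+)^k$. If $\lambda<M$, then $I=\infty$. For $\lambda>M$, the function $I$ is finite, continuous and strictly decreasing to zero. By monotone convergence, it increases to $Z$ as $\lambda\downarrow M$, and $Z$ is its value at $\lambda=M$. So if $Z>1$, then $\psi+\kappa>M$ and $I(\psi)=1$. If $Z\le1$, then $\psi+\kappa=M$ and $I(\psi)=Z$.

In particular, $p_f$ is finite almost everywhere. We set it to zero where it is infinite.

(b) The function $\Omega(x)=\alpha x\ln_q(x)$ is strictly convex on $[0,\infty)$, and $\Omega'(x)=\alpha(q\ln_q(x)+1)$. We claim that
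$$\sup_{x\ge0}\{(y+\alpha)x-\Omega(x)\}=\alpha e(y)^q,\tag{10}$$
with $e(y)$ the only maximizer when it is finite. There are three cases.

- If $0<e(y)<\infty$, then $\Omega'(e(y))=y+\alpha$, and $x\Omega'(x)-\Omega(x)=\alpha x^q$.
- If $e(y)=0$, then $q>1$ and $\Omega'(0)\ge y+\alpha$.
- If $e(y)=\infty$, then $q<1$ and $y\ge\kappa$. The expression in braces is $(y-\kappa)x+\alpha kx^q$, which is unbounded.

Integrating (10) shows that, for every density $p$ and every $\xi$,
$$\Phi_f(pm)\le U(\xi):=\xi-\alpha+\alpha\int e(f-\xi)^q\,dm.\tag{11}$$
The number $U(\psi)$ is finite, since $p_f$ is bounded for $q\ge1$ and $\int p_f^q\,dm\le1$ for $q<1$. Let
$$D_p=\alpha p_f^q-(f-\psi+\alpha)p+\Omega(p).$$
Almost everywhere, $D_p\ge0$, with equality exactly where $p=p_f$. Also,
$$\Phi_f(pm)=U(\psi)-\int D_p\,dm.$$
Thus a density attains $U(\psi)$ if and only if it equals $p_f$, which is possible exactly when $c=0$.

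Now let $c>0$. Then $q<1$, $\psi=M-\kappa$ and $(M-f)p_f=\kappa p_f^q$. Using $\alpha+\kappa=\alpha k$, we get
$$U(\psi)=\int fp_f\,dm+cM+\alpha k\Big(\int p_f^q\,dm-1\Big).$$
The density (3) is at least $p_f$, and its additional mass $c$ earns a reward of at least $c(M-\varepsilon)$. By (1), its objective is at least $U(\psi)-\varepsilon$. This proves (2) in all cases.

(c) For $q\ge1$, a singular part makes the objective $-\infty$, so (b) applies. For $q<1$ and $\mu=pm+\mu^\perp$, the same calculation with (1) gives
$$\Phi_f(\mu)=U(\psi)-\int D_p\,dm-\int(\psi+\kappa-f)\,d\mu^\perp.$$
By continuity and full support, $\max f=M\le\psi+\kappa$. Hence both integrals are nonnegative. They vanish exactly when $p=p_f$ and $\mu^\perp$, which then has mass $c$, is carried by $\{f=\psi+\kappa\}$. If $c>0$, this set is $\arg\max f$. It is $m$-null because $Z<\infty$, so every measure on it is singular. ∎

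**Proof of Lemma 1.** Part (a) follows from the definition as a supremum.

By (2) and (11), $q\text{-max}(f)=\min_\xi U(\xi)$. The integrand in $U(\xi)$ is a nonnegative nondecreasing function of $f$, which gives (b).

For (c), note that $\psi\le\xi$ if and only if $I(\xi)\le1$, and that $M\le t$ if and only if $m(f>t)=0$. By Tonelli's theorem, these conditions define Borel sets of states. The remaining claims follow from the definitions and (2). ∎

## Appendix B. Tsallis Bellman Optimality Equation

**Proof of Theorem 1.** By Lemma 1, $\mathcal T$ is a $\gamma$-contraction on bounded Borel functions. Let $\bar V$ be its fixed point. For a policy $\pi$, define
$$g_\pi(s)=\bar V(s)-\Phi_{Q_{\bar V}(s,\cdot)}\big(\pi(\cdot|s)\big).$$
If $\pi$ is regular, then $g_\pi\ge0$. The expected regularized reward at $s$ equals
$$\bar V(s)-\gamma\,\mathbb E_\pi[\bar V(s_1)\mid s_0=s]-g_\pi(s).$$
Sum along the trajectory. The bounded terms telescope, and monotone convergence gives
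$$\bar V(s)-V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tg_\pi(s_t)\,\Big|\,s_0=s\Big].\tag{12}$$
Hence $V^\star\le\bar V$. By Lemma 1(c), the densities (3) form a regular policy with $g_\pi\le\varepsilon$. Thus $V^\star\ge\bar V-\varepsilon/(1-\gamma)$ for every $\varepsilon>0$, proving (a).

By (12), a regular $\pi$ is optimal for $\nu_0$ exactly when $g_\pi(s_t)=0$ almost surely for all $t$. It is optimal exactly when $g_\pi\equiv0$. Parts (a) and (b) of Proposition 1 now give (b).

Under the hypotheses of (c), Proposition 1(c) gives $g_\pi\ge0$ for every policy, with equality at $s$ exactly when (5) holds. So (12) applies to every policy and yields the characterization.

For existence, we use the measurable maximum theorem [18, Theorem 18.19]. It states that a function which is Borel in $s$ and continuous in $a$ on a compact metric space has a Borel maximizer $s\mapsto\hat a(s)$. Take $\nu_s=\delta_{\hat a(s)}$ in (5). ∎

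**Proof of Corollary 1.** The case $q\ge1$ is Proposition 1(a), so let $q<1$. If $m$ is carried by a finite set, the essential supremum of any $f$ is attained on an atom, and $Z(f)=\infty$.

Otherwise, there are infinitely many disjoint Borel sets of positive measure. Among them, choose $B_1,B_2,\dots$ with $m(B_j)\le4^{-j}$. Let $f=-2\kappa\,2^{-j/k}$ on $B_j$, and $f=-2\kappa$ elsewhere. Then $M(f)=0$ and
$$Z(f)\le2^{-k}\Big(1+\sum_{j\ge1}2^{-j}\Big)=2^{1-k}<1.$$
In the one-state MDP with reward $f$, the function $Q^\star-f$ is constant, so $c^\star>0$. ∎

**Proof of Proposition 2.** First let $f_n\to f$ uniformly, with all functions continuous. Put $\lambda=\psi(f)+\kappa$ and $M=\max f$. Let $\lambda_n$ and $p_n$ be the corresponding number and density for $(f_n,m_n)$.

For $l>M$, we have
$$\int\Big(\frac{\kappa}{l-f_n}\Big)^kdm_n\to\int\Big(\frac{\kappa}{l-f}\Big)^kdm.$$
The limit is below one for $l>\lambda$, and above one for $M<l<\lambda$. Also, $\lambda_n\ge\max_{\operatorname{supp}m_n}f_n\to M$, since every nonempty open set eventually meets $\operatorname{supp}m_n$. These facts give $\lambda_n\to\lambda$.

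The continuous functions $\chi_j=\min\{1,[j(\lambda-f)-1]_+\}$ increase to the indicator of $O=\{f<\lambda\}$, and $m(O)=1$. On the support of each $\chi_j$, we have $p_n\to p_f$ uniformly. So every weak limit point of the probability measures $p_nm_n$ agrees with $p_fm$ on $O$. Its remaining mass $c(f)$ lies on $\{f=\lambda\}\subseteq\arg\max f$.

Moreover, $\int\chi_jp_n^q\,dm_n\to\int\chi_jp_f^q\,dm$, and Hölder's inequality gives
$$\int(1-\chi_j)p_n^q\,dm_n\le\Big(\int(1-\chi_j)\,dm_n\Big)^{1-q}.$$
Letting $n\to\infty$ and then $j\to\infty$ shows that $\int p_n^q\,dm_n\to\int p_f^q\,dm$. By (2), the $q$-maxima converge.

Let $\mathcal T_n$, $V_n^\star$ and $Q_n^\star$ refer to $m_n$. Since $\mathcal S$ is finite, the above gives
$$\|V_n^\star-V^\star\|_\infty\le\frac{\|\mathcal T_nV^\star-V^\star\|_\infty}{1-\gamma}\to0.$$
Hence $Q_n^\star\to Q^\star$ uniformly. Applying the first part with $f_n=Q_n^\star(s,\cdot)$ finishes the proof. ∎

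## Appendix C. Critical Entropy Coefficient

On $[0,1]$, the function $\omega$ is continuous, concave and nondecreasing. It satisfies $\omega(0)=0$ and
$$\omega(h)=h+\gamma\,\omega(u(h,0)).\tag{13}$$

**Lemma 2.** *Every MDP in $\mathrm{Lip}(L)$ satisfies*
$$|Q^\star(s,a)-Q^\star(s',a')|\le\omega\big(u(\rho(s,s'),\rho(a,a'))\big).$$
*The same bound holds for the action values of value iteration started at zero, with or without entropy.*

*Proof.* Suppose that $|V(s)-V(s')|\le\omega(u(\rho(s,s'),0))$ for all $s,s'$, as holds for $V=0$. Put $y=u(\rho(s,s'),\rho(a,a'))$. By (6), the two next states can be coupled with expected distance at most $y$. The function $x\mapsto\omega(u(x,0))$ is concave and nondecreasing. Jensen's inequality and (13) therefore give
$$|Q_V(s,a)-Q_V(s',a')|\le y+\gamma\,\omega(u(y,0))=\omega(y).$$
Take $a=a'$. Both the $q$-maximum and the ordinary maximum are $1$-Lipschitz, so the next iterate satisfies the assumption on $V$. Induction and passage to the limit complete the proof. ∎

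**Proof of Theorem 2.** Let $\hat a$ maximize $Q^\star(s,\cdot)$. By Lemma 2 and the definition of a corner,
$$Z^\star(s)\ge\kappa^k\int\omega(\rho(a,\hat a))^{-k}\,m(da)\ge\kappa^k\int\omega(|a|)^{-k}\,m(da)=(\alpha/\alpha_c)^k.$$

To attain equality, take the states $[0,1]\cup\{*\}$, with $*$ at distance one from all other states. From $*$, the action $a$ leads to $|a|$. From $x\in[0,1]$, every action leads to $u(x,0)$. The reward is always minus the next state. Since $L\ge1$, this MDP satisfies (6).

Actions have no effect on $[0,1]$, so $V^\star(x)=-\omega(u(x,0))$. By (13), $Q^\star(*,a)=-\omega(|a|)$, and hence $Z^\star(*)=(\alpha/\alpha_c)^k$. Proposition 1(a) and Theorem 1(b) give the first two claims.

It remains to treat the cube. If $\gamma L<1$, then $h\le\omega(h)\le h/(1-\gamma L)$. Otherwise, with $\tau=\lceil\log(1/h)/\log L\rceil$,
$$\omega(h)=h\sum_{t<\tau}(\gamma L)^t+\frac{\gamma^\tau}{1-\gamma}.$$
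Consequently,
$$\omega(h)\asymp h^\beta\ \text{ if }\gamma L\ne1,\qquad \omega(h)\asymp h\log(e/h)\ \text{ if }\gamma L=1.\tag{14}$$
On the cube, $\alpha_c=0$ if and only if $\int_0^1h^{d-1}\omega(h)^{-k}\,dh=\infty$. For $\gamma L\ne1$, this means $\beta k\ge d$. For $\gamma L=1$, it means $k>d$, because $k>1$ makes the integral converge at $k=d$. ∎

## Appendix D. Condensation under Random Rewards

The following lemma is a form of the Hardy-Littlewood maximal inequality.

**Lemma 3.** *Let $g:\mathbb R\to\mathbb R$ be convex with slopes in $[0,H]$, and let $K>0$. Outside a set of Lebesgue measure at most $2H/K$, the function $g$ is differentiable at $x$ and*
$$g(x+t)\le g(x)+tg'(x)+Kt^2/2\qquad\text{for all }t\in\mathbb R.$$

*Proof.* The measure $g''$ has mass at most $H$. Let $E$ be the union of the bounded open intervals $I$ with $g''(I)>K|I|$. A compact subset of $E$ has a finite cover by such intervals, and a minimal subcover contains each point at most twice. Hence $|E|\le2H/K$.

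For $x\notin E$, we have $g''(I)\le K|I|$ for every bounded interval containing $x$. Thus $g'(x)$ exists, and the one-sided slopes at $x+t$ differ from it by at most $K|t|$. Integration gives the claim. ∎

**Proof of Theorem 3.** Put $H=1/(1-\gamma)$ and $\phi_0=1$, and let $\mathbf e_0,\dots,\mathbf e_N$ be the coordinate vectors. For $\theta\in\mathbb R^{N+1}$, let $v(\theta)$ and $Q_\theta(a)$ be the optimal value and action value at $\bar s$ in the perturbed MDP. Let $M(\theta)$ be the essential supremum of $Q_\theta$.

The value of a fixed policy, when finite, is affine in $\theta$. Hence $v$, $Q_\theta(a)$ and $M$ are convex in $\theta$, with slopes in $[0,H]$ in each coordinate. By continuity in $\theta$, one set of actions of full measure satisfies $Q_\theta(a)\le M(\theta)$ for all $\theta$. We consider only these actions.

*Step 1: the feedback is one-dimensional.* For $w\in\mathbb R$, let $Y_w$ be the bounded Borel solution of
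$$Y(\bar s)=w,\qquad Y(s)=\mathcal TY(s)\quad(s\ne\bar s).$$
This is the fixed-point equation of a contraction that does not involve $\theta$. Iterating from zero and using Lemma 1(a) shows that $Y_w(s)$ is convex and nondecreasing in $w$. By uniqueness, the optimal value of the perturbed MDP is $Y_{v(\theta)}$. Therefore
$$Q_\theta(a)=G(a,v(\theta))+\sum_{i=0}^N\theta_i\phi_i(a),\qquad G(a,w)=r(\bar s,a)+\gamma\int Y_w\,dP(\cdot|\bar s,a),$$
and $G(a,\cdot)$ is convex and nondecreasing.

*Step 2: most parameters are good.* Let $K=(N+1)H/(\sigma\delta)$. Call $\theta$ *good* if $v$ and $M$ are differentiable at $\theta$ and
$$M(\theta+t\mathbf e_i)\le M(\theta)+t\,\partial_iM+Kt^2/2\qquad(0\le i\le N,\ t\in\mathbb R).\tag{15}$$
Convex functions are differentiable almost everywhere. By Lemma 3 and Fubini's theorem, each coordinate violates (15) with probability at most $H/(K\sigma)$. So $\theta$ is good with probability at least $1-\delta$.

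*Step 3: quadratic growth.* Fix a good $\theta$, and put $\Delta(a)=M(\theta)-Q_\theta(a)$. Let $g_a\ge0$ be a subgradient of $G(a,\cdot)$ at $v(\theta)$. Convexity of $G(a,\cdot)$ and of $v$ gives
$$Q_{\theta+t\mathbf e_i}(a)\ge Q_\theta(a)+t\big(\phi_i(a)+g_a\,\partial_iv\big).$$
Let $b_i(a)=\phi_i(a)+g_a\,\partial_iv-\partial_iM$. Comparison with (15) gives $\Delta(a)\ge t\,b_i(a)-Kt^2/2$ for all $t$. Hence
$$|b_i(a)|\le\sqrt{2K\Delta(a)}\qquad(0\le i\le N).$$

The value is monotone in the reward and $0\le\phi_i\le1$, so $0\le\partial_iv\le\partial_0v$. Also $\partial_0v\ge1$, because $\theta_0$ is collected at the first step. Thus $\eta_i=\partial_iv/\partial_0v$ lies in $[0,1]$. For $1\le i\le N$, the term $g_a$ cancels in
$$b_i(a)-\eta_ib_0(a)=\phi_i(a)-\zeta_i,\qquad \zeta_i=\partial_iM+\eta_i(1-\partial_0M).$$
The vector $\zeta$ does not depend on $a$, and we conclude that
$$\Delta(a)\ge\frac{\|\phi(a)-\zeta\|_\infty^2}{8K}.$$

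*Step 4: integration.* Since $m(\|\phi-\zeta\|_\infty\le h)\le\min\{1,(2h)^N\}$,
$$Z^\star(\bar s)\le(8K\kappa)^k\int_0^{1/2}h^{-2k}\,2N(2h)^{N-1}\,dh=\frac{N}{N-2k}(32K\kappa)^k.$$
Together with Proposition 1(a), this proves (8). ∎

## Appendix E. Tsallis Policy and Value Iteration

**Proof of Theorem 4.** The first claim follows from the contraction property and Theorem 1(a).

Let $\mathcal T^\pi V(s)=\Phi_{Q_V(s,\cdot)}(\pi(\cdot|s))$. Write $V=V^{\pi_n}$ and $\pi=\pi_{n+1}$, and assume inductively that $V$ is bounded. By Proposition 1(b),
$$\mathcal T^\pi V\ge\mathcal TV-\varepsilon_n\ge V-\varepsilon_n.$$
In particular, the entropy of $\pi$ is bounded, so $V^\pi$ is the bounded fixed point of $\mathcal T^\pi$. Iterating gives $V^\pi\ge V-\varepsilon_n/(1-\gamma)$. Applying $\mathcal T^\pi$ once more gives
$$V^\pi\ge\mathcal TV-\frac{\varepsilon_n}{1-\gamma}.$$
Since $V^\pi\le V^\star$ and $\|V^\star-\mathcal TV\|_\infty\le\gamma\|V^\star-V\|_\infty$, the claim follows. For $q\ge1$, the density (3) is the exact maximizer, so the argument holds with zero in place of $\varepsilon_n$. ∎

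## Appendix F. Performance Error Bounds

**Proof of Theorem 5.** *Upper bound.* Fix an MDP in $\mathrm{Lip}(L)$. Let $V_n$ and $V_n^0$ be its value iterates from zero, with and without entropy. Let $-W_n$ be the Tsallis value iterates of the scalar MDP, also from zero. With $\Gamma_n(y)=y+\gamma W_n(y)$, we have
$$W_{n+1}(x)=\inf_p\Big\{\int\Gamma_n(u(x,|a|))\,p(a)\,m(da)-\alpha S_q(pm)\Big\}.$$
By induction, each $W_n$ is concave and nondecreasing. We claim that
$$V_n(s)\ge V_n^0(s')-W_n(\rho(s,s'))\qquad\text{for all }s,s'.\tag{16}$$

This is clear for $n=0$. Assume it for $n$. Put $x=\rho(s,s')$, and let $a'$ maximize $Q_{V_n^0}(s',\cdot)$, which is continuous by Lemma 2. Coupling the next states by (6) and applying Jensen's inequality gives
$$Q_{V_n}(s,a)\ge V_{n+1}^0(s')-\Gamma_n\big(u(x,\rho(a,a'))\big).$$
Under $m$, the variable $\rho(a,a')$ is stochastically no larger than $|a|$. Taking the $q$-maximum and using Lemma 1 proves (16) for $n+1$.

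Set $s=s'$ and let $n\to\infty$. The limit of $V^0_n$ is the ordinary optimal value, so $\int V^\star d\nu_0\ge J^\star-W(0)$. Since $S_q\le0$, we also have $J(\pi^\star)\ge\int V^\star d\nu_0$. Hence $\mathcal E\le W(0)$.

*Lower bound.* Put $w=W(0)$. Rewards and entropies are nonpositive, and the policy $m$ has zero entropy, so $0\le w\le1/(1-\gamma)$.

Add states $y_1,\dots,y_\ell$ and $z_1,\dots,z_\ell$ to the scalar MDP, each at distance one from every other state. Let $y_0$ be the state $0$, and start at $y_\ell$.

- The state $z_j$ is absorbing, with reward $-(1-\gamma)\gamma^{j-1}w$ for every action.
- At $y_j$ with $j\ge1$, the reward is zero. The action $a$ leads to $z_j$ with probability $|a|$, and to $y_{j-1}$ otherwise.

All rewards lie in $[-1,0]$ and $L\ge1$, so (6) holds. Always playing $o$ shows that $J^\star=0$.

We have $V^\star(z_j)=-\gamma^{j-1}w$ and $V^\star(y_0)=-w$. By induction, $Q^\star(y_j,a)=-\gamma^jw$ for all $a$ and all $j\ge1$. By Theorem 1, an optimal policy plays $m$ at each of these states. It therefore reaches some $z_j$ with probability $1-(1-b)^\ell$. On that event, its return is $-\gamma^{\ell-j+1}\gamma^{j-1}w=-\gamma^\ell w$. Otherwise, its return is at most zero. This proves the lower bound. ∎

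**Proof of Corollary 2.** In the scalar MDP, start from zero and always play uniformly on $[0,h]^d$. The entropy at each step is $-\ln_q(h^{-d})$, and the states satisfy
$$x_{t+1}\le\sum_{j=0}^t\min\{1,L^jh\}.$$
Discounted summation and optimization over $h$ give $W(0)\le F(\alpha)/(1-\gamma)$.

For the lower bound, every trajectory from $x$ satisfies $x_t\ge\min\{1,L^tx\}$. Hence $W(x)\ge\omega(u(x,0))$. By (4) and (13),
$$W(0)\ge\inf_p\Big\{\int\omega(|a|)\,p(a)\,da-\alpha S_q(pm)\Big\}.\tag{17}$$
Given $p$, choose $h\in(0,1)$ so that $p$ has mass $1/2$ on $[0,h]^d$. The integral in (17) is at least $\omega(h)/2$. Jensen's inequality on $[0,h]^d$ and on its complement gives
$$-S_q(pm)\ge\tfrac12\ln_q\big(h^{-d}/2\big)+\tfrac12\ln_q(1/2).$$
As $h\to0$, the ratio of the right side to $\ln_q(h^{-d})$ tends to $2^{-q}$ if $q\ge1$, and to $1-2^{-q}$ if $q<1$. So the ratio is at least some $C_0>0$ for all $h\le h_0$, where $C_0$ and $h_0\in(0,1)$ depend only on $q$ and $d$.

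If $h\le h_0$, the objective in (17) is at least $\min\{\frac12,C_0\}F(\alpha)$. If $h>h_0$, concavity of $\omega$ shows that it is at least $h_0\omega(1)/2\ge h_0F(\alpha)/2$. This proves the lower bound, and (9) gives $\mathcal E\asymp F(\alpha)$.

It remains to estimate $F$, using (14).

- For $q<1$, letting $h\to0$ gives $F\le\alpha k$. Splitting at $h=1/2$ gives a lower bound of order $\alpha$.
- For $q=1$, take $h=\alpha^{2/\beta}$ for the upper bound, and split at $h=\sqrt\alpha$ for the lower bound.
- For $q>1$ and $\gamma L\ne1$, one term increases in $h$ and the other decreases. Both have the stated order at $h=\alpha^{1/(\beta+d(q-1))}$. ∎

**Proof of Corollary 3.** Apply Theorem 3 at each state, conditionally on the perturbations at the other states. By a union bound, with probability at least $1-\delta$ we have $\int p^\star(a|s)\,da\le z$ for all $s$. By (1), (5) and Jensen's inequality,
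$$S_q(\pi^\star(\cdot|s))\le k(z^q-1).$$
Every policy $\pi$ has $S_q(\pi(\cdot|s))\ge-k$. Theorem 1(c) therefore gives
$$J(\pi^\star)+\frac{\alpha k(z^q-1)}{1-\gamma}\ \ge\ \int V^\star d\nu_0\ \ge\ J(\pi)-\frac{\alpha k}{1-\gamma}.$$
Taking the supremum over $\pi$ proves the bound. Its order is $\alpha^{1+kq}=\alpha^{1/(1-q)}$. ∎
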